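\documentclass[12pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[colorlinks=true, urlcolor=blue, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\Re{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\sE{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\av}[1]{\langle #1 \rangle}

\title{A Sharp Threshold for Posterior Invariance when Both Margins of a Contingency Table Are Fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

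\begin{document}
\maketitle

\begin{abstract}
 \textbf{Abstract}: Exact inference in a two-way table treats both margins as fixed, on the premise that they say almost nothing about association. Fixing one margin can leave the posterior of the odds ratios unchanged, but fixing both generally does not. This paper determines, up to constants, the sample size at which the change becomes negligible for every prior on the odds ratios. We consider $n$ observations in an $I\times J$ table, $I\le J$, with row and column probabilities that are uniform and independent of the odds ratios a priori. The expected total variation distance between the two posteriors is at most $C\sqrt{IJ\log I/n}$, with no restriction on the size of the odds ratios. Conversely, when $n$ is below a constant multiple of $IJ\log I$, some prior keeps this distance away from zero. In particular, having many observations per cell is not enough. For $2\times2$ tables, the margins are no more informative than a device that reveals the odds ratio with probability $1/(n+2)$, and the expected distance is at most $1/(n+2)$.
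\end{abstract}

\section{Introduction}

A two-way contingency table counts how many of $n$ observations fall in each combination of the $I$ levels of one variable and the $J$ levels of another. If $\theta_{ij}$ is the probability of cell $(i,j)$, the association between the variables is described by the local odds ratios
\begin{align}
 \psi_{ij} := \frac{\theta_{ij}\,\theta_{i+1,j+1}}{\theta_{i+1,j}\,\theta_{i,j+1}},
 \qquad 1\le i<I,\quad 1\le j<J.
\end{align}
Given its row and column sums, the table has a distribution that depends only on $\psi$. Following \citet{fisher}, exact methods use this distribution and discard the sums.

Whether anything is lost by doing so is an old question \citep{plackett}. \citet{stern} pose it in Bayesian terms: does fixing margins alter the posterior of the odds ratios? They give an exact answer when one margin is fixed and the marginal and conditional parameters are independent a priori. They also show, in a $2\times2$ example, that invariance fails when both margins are fixed. This leaves open how large the failure can be in the case that exact methods rely on.

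Earlier answers concern small tables or special priors. For $2\times 2$ tables, \citet{mouchart} compare the two posteriors by simulation. \citet{schervish} prove that the share of Fisher information lost tends to zero for fixed cell probabilities, and a recent preprint \citep{events} gives sharp finite-sample bounds on that share. \citet{severini} shows that common pseudo-likelihoods for a scalar parameter agree asymptotically with integrated likelihoods. \citet{rice} obtains exact agreement in Rasch models and matched studies, with mixing distributions designed for the purpose. When the marginal distributions are known, the question becomes the broken sample problem, in which the margins remain informative for large $n$ \citep{jiao}.

These results do not cover tables with unknown marginal probabilities that are large, or in which strong association leaves many cells nearly empty. Yet these are the tables for which exact methods are usually recommended. This paper treats all of them at once. We give the row and column probabilities uniform priors and allow \emph{any} prior on $\psi$. We show that, in the worst case over this prior, the sample size at which fixing both margins stops mattering is of order
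\begin{align}
 IJ\log\min(I,J).
\end{align}
The upper and lower bounds hold for every table shape, with absolute constants. Counting parameters would suggest that it suffices for the average cell count $n/(IJ)$ to be large. The logarithm shows that it does not. For the $2\times2$ table, we also give a finite-sample form of Fisher's premise with an explicit constant.

Section~\ref{sec:def} sets up the two sampling schemes. Section~\ref{sec:main} states and discusses the results, which are proved in Section~\ref{sec:proofs}.

\section{Definitions and Notation}
\label{sec:def}

Let $X$ be an $I\times J$ table of counts with total $n\ge1$, where $I,J\ge 2$. Its vectors of row and column sums are $R$ and $N$, and $T:=(R,N)$. The cell probabilities $\theta$ are positive, with row sums $p$ and column sums $q$. A generalized odds ratio $\prod\theta_{ij}^{c_{ij}}$, in the sense of \citet{stern}, is a function of $\psi$ whenever its coefficients sum to zero in each row and each column. Upper bounds for $\psi$ therefore apply to all such contrasts jointly.

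Two margins can be handled together through the mixed parametrization \citep{barndorff}. Let $K$ be any positive matrix with local odds ratios $\psi$. For each positive $(p,q)$, exactly one table of the form $\theta_{ij}=a_iK_{ij}b_j$ has margins $(p,q)$ \citep{sinkhorn}. Hence $\theta$ corresponds one-to-one to $(p,q,\psi)$, and the three components vary freely.

\begin{definition}
 In the unconstrained model, $X\sim\text{Multinomial}(n,\theta)$. In the constrained model, $T$ is fixed at its observed value $t$, and each table $x$ with margins $t$ has probability
 \begin{align}
  f_c(x|\psi)\propto\prod_{i,j}\frac{K_{ij}^{x_{ij}}}{x_{ij}!}.
 \end{align}
 The prior of $\psi$ is $\Pi$. Its posteriors in the two models are $\Pi_u(\cdot|x)$ and $\Pi_c(\cdot|x)$.
\end{definition}

We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$, and $U$ for the uniform distribution on the possible values of $T$. The letter $C$ denotes absolute constants, which may change from line to line.

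\section{Information about the odds ratios in the row and column sums}
\label{sec:main}

If the marginal probabilities are related to $\psi$ a priori, the margins inform about $\psi$ through the prior itself. We therefore use a two-margin counterpart of the independence assumption of \citet{stern}.

\begin{assumption}
 \label{ass:indep}
 A priori, $p$, $q$ and $\psi$ are independent, and $p$ and $q$ are uniform on their simplices.
\end{assumption}

Nothing is assumed about $\Pi$. It may be discrete, depend on $n$, or concentrate on arbitrarily extreme odds ratios.

\begin{definition}
 Under Assumption~\ref{ass:indep}, with $X$ drawn from the unconstrained model, let
 \begin{align}
  \Delta(\Pi):=\E\,\|\Pi_u(\cdot|X)-\Pi_c(\cdot|X)\|,
  \qquad \Delta(I,J,n):=\sup_\Pi\Delta(\Pi).
 \end{align}
 Also, let $m_\psi(t):=\P(T=t\,|\,\psi)$ be the likelihood of the margins, with $p$ and $q$ integrated out.
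\end{definition}

Whatever $\psi$ is, each of $R$ and $N$ is uniformly distributed. Thus the margins can inform about $\psi$ only through their dependence, which is measured by $\|m_\psi-U\|$.

\begin{lemma}
 \label{lemma:reduce}
 $\Delta(\Pi)\le 2\int\|m_\psi-U\|\,\Pi(d\psi)$.
\end{lemma}

\begin{proof}
 The joint law of $(\psi,X)$ is $P=\Pi(d\psi)m_\psi(t)f_c(x|\psi)$. Let $Q=\Pi(d\psi)U(t)f_c(x|\psi)$. Under $Q$, the law of $\psi$ given $x$ is $\Pi_c(\cdot|x)$. Hence, with $P_X$ and $Q_X$ the marginal laws of $X$,
 \[
  \Delta(\Pi)=\|P-P_X\Pi_c\|\le\|P-Q\|+\|Q_X-P_X\|\le2\|P-Q\|. \qedhere
 \]
\end{proof}

The main result follows.

\begin{theorem}
 \label{thm:main}
 Let $2\le I\le J$, $n\ge1$ and $\lambda:=IJ\log I/n$. Under Assumption~\ref{ass:indep}, there is an absolute constant $C$ such that:
 \begin{enumerate}
  \item For every $\psi$, $\|m_\psi-U\|\le C\sqrt\lambda$. Consequently, $\Delta(I,J,n)\le2C\sqrt\lambda$.
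  \item If $\lambda\ge C$, then $\Delta(I,J,n)\ge1/1000$.
 \end{enumerate}
\end{theorem}

For the first part, we condition on the column sums, so that $R$ has a Poisson multinomial distribution. The central limit theorems of \citet{daskalakis} and \citet{diakonikolas} for these distributions involve powers of the dimension and the smallest eigenvalue of the covariance, and do not give the bound above. Instead, we regard the rows as the vertices of an electrical network. We prove a normal approximation whose error is $C\sqrt\eta$, with no dimensional factor, where $\eta$ is a standardized fourth moment that controls the total resistance of a spanning tree. This step builds on tilting followed by Fourier inversion, as in \citet{barvinok}, and on Laplace approximation; see \citet{katsevich} for the latter in high dimension. We then show that, for every $\psi$, the prior mean of $\sqrt\eta$ is at most $C\sqrt\lambda$. The reason is a convexity property: with $\psi$ held fixed, a fitted cell count is a convex function of the amount added to both its row sum and its column sum.

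The next example describes the prior behind the second part and explains the logarithm.

\begin{example}[Association around a circle]
 \label{ex:circle}
 Arrange the rows and the columns around a circle, as for two directions or two times of day. Let neighboring categories have local odds ratios $I^{10}$, and let a single unknown parameter $\gamma$ rotate one variable against the other. On the log odds ratio scale, a full turn corresponds to a range of $\gamma$ of order $IJ\log I$.

 Given the margins, the likelihood of $\gamma$ depends on the table through an integer with at most $n+1$ possible values. It can therefore locate $\gamma$ only to within about $IJ\log I/n=\lambda$.

 The unconstrained model does better. With probability bounded away from zero, the occupied cells form a staircase that winds once around the circle, and $\gamma$ is, up to a known constant, the log odds ratio along this cycle. Its empirical version has variance close to the sum of the reciprocals of the expected counts in the corners of the staircase. There are about $I$ corners, with expected counts spread between $0$ and about $n/J$. The reciprocals add up like a harmonic series, to about $(J/n)I\log I=\lambda$. Thus $\gamma$ is located to within $\sqrt\lambda$, and the two posteriors differ once $\lambda$ is large.
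\end{example}

In Example~\ref{ex:circle}, $\gamma$ is a function of a single local odds ratio. Hence the lower bound is not an effect of measuring distance in a high-dimensional space. The upper bound has the following two consequences beyond Assumption~\ref{ass:indep}.

\begin{example}[Tests based on the margins]
 Consider any test of $\psi=\psi_0$ against $\psi=\psi_1$ that uses only $T$, with $p$ and $q$ unknown. The largest error probabilities over $(p,q)$ are at least the average ones. Therefore they add up to at least $1-\|m_{\psi_0}-m_{\psi_1}\|\ge1-2C\sqrt\lambda$. This statement involves no prior, and it holds however far apart $\psi_0$ and $\psi_1$ are.
\end{example}

\begin{example}[Other priors on the marginal probabilities]
 Let $(p,q)$ be independent of $\psi$, with a density $h$ relative to the uniform prior that is continuous up to the boundary. Repeat the proof of Lemma~\ref{lemma:reduce} with $h(p,q)P$ and $h(T/n)Q$ in place of $P$ and $Q$. The expected distance between the posteriors is then at most
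 \begin{align}
  2C\sqrt\lambda\,\sup h+\E_P|h(p,q)-h(T/n)|.
 \end{align}
 The laws of $(p,R)$ and $(q,N)$ do not involve $\Pi$. Hence, for fixed $I$, $J$ and $h$, this bound tends to zero uniformly in $\Pi$.
\end{example}

In the table that Fisher considered, a pointwise statement is available.

\begin{theorem}
 \label{thm:two}
 Let $I=J=2$. Under Assumption~\ref{ass:indep}, for every $n$, $\psi$ and $t$,
 \begin{align}
  \label{eq:two}
  m_\psi(t)\ge\Big(1-\frac1{n+2}\Big)U(t),
 \end{align}
 and the constant cannot be improved. Moreover, $\Delta(2,2,n)\le1/(n+2)$.
\end{theorem}

By \eqref{eq:two}, the margins can be simulated by someone who is told $\psi$ with probability $1/(n+2)$ and otherwise draws them from $U$. Hence, in every decision problem about $\psi$, observing the margins is worth at most a fraction $1/(n+2)$ of the value of learning $\psi$ exactly.

\section{Conclusion}

This paper measured how far Bayesian inference about odds ratios moves when both margins of a table are fixed. Exact invariance fails, but Theorem~\ref{thm:main} shows that it is recovered approximately, for all priors on the odds ratios at once, when $n$ is large compared with $IJ\log\min(I,J)$. No smaller order suffices. Thus the practice of conditioning on the margins is justified even for nearly degenerate tables, provided that the average cell count is large compared with the logarithm of the smaller dimension.

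We have not optimized the constants, and we do not claim that $\sqrt\lambda$ is the exact rate of decay beyond the threshold; Theorem~\ref{thm:two} gives a faster rate for $2\times2$ tables. The threshold for other priors on the marginal probabilities, and for tables with three or more fixed margins, remains open.

\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}.1}

Fix $K$ and column sums $n_1,\ldots,n_J$, and let $k=I-1$. Vectors $\alpha,f\in\Re^I$ are taken modulo constants, and are identified with $\Re^k$ by setting the last coordinate to zero. Write $\osc f=\max f-\min f$, and let $e_i$ be the $i$-th unit vector. Define
\[
 \nu_{ij}(\alpha)=\frac{K_{ij}e^{\alpha_i}}{\sum_uK_{uj}e^{\alpha_u}},\qquad
 \varphi(\alpha)=\sum_jn_j\log\sum_iK_{ij}e^{\alpha_i},\qquad
 \mu(\alpha)=\sum_jn_j\nu_j(\alpha),
\]
where $\nu_j=(\nu_{ij})_i$. Under $\P_\alpha$, $R=\sum_{l=1}^ne_{Z_l}$, with independent $Z_l\sim\nu_{j(l)}$ and $j(l)=j$ for $n_j$ values of $l$. For an array $F$ and a vector $f$, let
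\[
 \av{F}=\sum_{i,j}n_j\nu_{ij}F_{ij},\qquad \bar f_{ij}=f_i-\nu_j\cdot f .
\]
The Hessian $\Sigma$ of $\varphi$ has quadratic form
\[
 \sE(f)=\av{\bar f^2}=\sum_{u<v}w_{uv}(f_u-f_v)^2,\qquad w_{uv}=\sum_jn_j\nu_{uj}\nu_{vj}.
\]
Let $\tau=\det\Sigma$. The map $\mu$ is a diffeomorphism onto the positive vectors with sum $n$, and its Jacobian is $\tau$. This also holds for real weights $n_j\ge0$. Hence
\begin{align}
 \label{eq:volume}
 \int\tau\,d\alpha=n^k/k!,
\end{align}
and $\pi(\alpha):=k!\,\tau(\alpha)/n^k$ is a probability density.

For $b\in\Re^I$ with sum zero, let $|b|_*^2=b\cdot\Sigma^{-1}b=\sup_f(b\cdot f)^2/\sE(f)$. Define
\[
 \rho_{uv}=|e_u-e_v|_*^2,\qquad \ell_{ij}=|e_i-\nu_j|_*^2,\qquad
 \ell_{\cdot j}=\sum_i\nu_{ij}\ell_{ij},\qquad \eta=\av{\ell^2}.
\]
Taking a trace and expanding a square give
\begin{align}
 \label{eq:ell}
 \av{\ell}=k,\qquad \sum_v\nu_{vj}\rho_{iv}=\ell_{ij}+\ell_{\cdot j}.
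\end{align}
The number $\rho_{uv}$ is the effective resistance between $u$ and $v$ in the network with conductances $w$. We use the following facts about finite networks \citep[Chapters 2 and 4]{lyons}.
\begin{itemize}
 \item Effective resistance is a metric.
 \item $\tau$ is the sum over spanning trees of the products of their conductances. A tree drawn with these weights contains $uv$ with probability $w_{uv}\rho_{uv}=\partial\log\tau/\partial\log w_{uv}$.
 \item Maximum principle: the potential $\Sigma^{-1}(e_u-e_v)$ of a unit current has oscillation $\rho_{uv}$.
\end{itemize}

\begin{lemma}
 \label{lemma:tree}
 Some spanning tree has $\sum_{uv\in\text{tree}}\rho_{uv}\le16\eta$, and all $\rho_{uv}$ and $\ell_{ij}$ are at most $16\eta$. Furthermore, let $\eta_x=\av{\ell\min(\ell,x)}$. If $16\eta_x<x$, then $\eta=\eta_x$.
\end{lemma}

\begin{proof}
 Let $x\in(0,\infty]$. Since $\rho_{uv}\le4\max(\ell_{uj},\ell_{vj})$ for every $j$,
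 \[
  \sum_{u<v}w_{uv}\rho_{uv}\min(\rho_{uv},x)\le16\eta_x.
 \]
 The left side is the expected length of the random spanning tree in the metric $\min(\rho,x)$. Hence some tree has length at most $16\eta_x$, and $\min(\rho_{uv},x)\le16\eta_x$ for all $u,v$. By \eqref{eq:ell}, $\ell_{ij}\le\max\rho$. Taking $x=\infty$ proves the first claim. If $16\eta_x<x$, then all $\ell_{ij}<x$, which proves the second.
\end{proof}

\begin{lemma}
 \label{lemma:point}
 For every $\alpha$, every $r$ and every spanning tree,
 \[
  \P_\alpha(R=r)\le(2\pi)^{-k/2}\tau^{-1/2}\exp\Big(C\sum_{uv\in\text{tree}}\rho_{uv}\Big).
 \]
\end{lemma}

\begin{proof}
 First, for all $a>0$ and $\zeta\in\mathbb C$, with $z$ uniform on the unit circle,
 \begin{align}
  \label{eq:circle}
  \E\, e^{-a|z-\zeta|^2/2}\le(2\pi a)^{-1/2}e^{C/a}.
 \end{align}
 Let $y=|\zeta|$. If $y\le1/2$, the left side is at most $e^{-a/8}$, which suffices. Otherwise, it equals $e^{-a(1-y)^2/2}e^{-ay}I_0(ay)$, where the Bessel function satisfies $e^{-x}I_0(x)\le(2\pi x)^{-1/2}(1+C/x)$. Then \eqref{eq:circle} follows from $y^{-1/2}\le e^{|1-y|}$ and $|1-y|-a(1-y)^2/2\le1/(2a)$.

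 Relabel the rows $0,\ldots,k$ so that each $l\ge1$ has a neighbor $l^-<l$ in the tree. If all $|z_i|=1$, then
 \[
  \Big|\sum_i\nu_{ij}z_i\Big|^2=1-\sum_{u<v}\nu_{uj}\nu_{vj}|z_u-z_v|^2 .
 \]
 Fourier inversion thus gives $\P_\alpha(R=r)\le\E\, e^{-\sE(z)/2}$, where $z_0=1$, the variables $z_1,\ldots,z_k$ are independent and uniform on the circle, and $\sE(z)=\sum_{u<v} w_{uv}|z_u-z_v|^2$.

 Complete squares in the order $z_k,\ldots,z_1$. This gives $\sE(z)=\sum_la_l|z_l-\zeta_l|^2$, with $\zeta_l$ linear in $z_0,\ldots,z_{l-1}$ and $\prod_la_l=\tau$. Also,
 \[
  a_l=\min\{\sE(f):f_l=1,\ f_0=\cdots=f_{l-1}=0\}\ge1/\rho_{ll^-}.
 \]
 Conclude by integrating $z_k,\ldots,z_1$ in turn with \eqref{eq:circle}.
\end{proof}

\begin{lemma}
 \label{lemma:moments}
 Let $\eta\le1/32$ and $g=\Sigma^{-1}(R-\mu)$. Under $\P_\alpha$,
 \[
  \E\av{\bar g^4}\le4\eta,\quad \P(\osc g>\tfrac12)\le C\eta^2,\quad
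  \E|\av{\ell\bar g}|\le\sqrt\eta,\quad \E|\av{\bar g^3}|\le C\sqrt\eta.
 \]
\end{lemma}

\begin{proof}
 Write $g=\sum_l\xi_l$, where the $\xi_l=\Sigma^{-1}(e_{Z_l}-\nu_{j(l)})$ are independent and centered. Then $\sum_l\E(b\cdot\xi_l)^2=|b|_*^2$. For a fixed array $F$, the functional $f\mapsto\av{F\bar f}$ has $|\cdot|_*^2$ at most $\av{F^2}$. Hence
 \begin{align}
  \label{eq:bessel}
  \sum_l\E\av{F\bar\xi_l}^2\le\av{F^2}.
 \end{align}
 Taking $F=\ell$ proves the third claim.

 Let $o_l=\osc\xi_l$. Write $e_i-\nu_j=\sum_v\nu_{vj}(e_i-e_v)$. The maximum principle and \eqref{eq:ell} give
 \[
  \sE(\xi_l)=(e_{Z_l}-\nu_{j(l)})\cdot\xi_l\le o_l\le\ell_{Z_l,j(l)}+\ell_{\cdot j(l)} .
 \]
 Thus $\sum_l\E o_l^2\le4\eta$ and, by Lemma~\ref{lemma:tree}, $o_l\le1$. In particular $|b\cdot\xi_l|\le|b|_*$, so that
 \begin{align}
  \label{eq:fourth}
  \E(b\cdot g)^4\le3|b|_*^4+\sum_l\E(b\cdot\xi_l)^4\le4|b|_*^4.
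 \end{align}
 Taking $b=e_i-\nu_j$ proves the first claim.

 For the second, we use the following maximal inequality \citep[Theorem 10.2]{billingsley}. If $u_l\ge0$ and $\E(S_j-S_i)^4\le(\sum_{i<l\le j}u_l)^2$ for all $i<j$, then $\P(\max_j|S_j-S_0|\ge x)\le Cx^{-4}(\sum_lu_l)^2$. Let $S$ list the values of $g$ along a walk that traverses each edge of the tree in Lemma~\ref{lemma:tree} twice. By \eqref{eq:fourth} and the triangle inequality for $\rho$, the hypothesis holds with $u_l$ equal to twice the resistance of the $l$-th step. These numbers add up to at most $64\eta$.

 For the last claim, $|\E\av{\bar g^3}|=|\sum_l\E\av{\bar\xi_l^3}|\le\sum_l\E o_l^2\le4\eta$. Let $g_l=g-\xi_l$, and let $\xi_l'$ be an independent copy of $\xi_l$, with oscillation $o_l'$. The Efron--Stein inequality gives $\Var\av{\bar g^3}\le\sum_l\E D_l^2$, where
 \[
  D_l=\av{(\bar g_l+\bar\xi_l')^3-\bar g_l^3}
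  =3\av{\bar g^2\bar\xi_l'}
  +\av{\bar g_l\,(3\bar\xi_l'^{\,2}-6\bar\xi_l\bar\xi_l')}
  +\av{\bar\xi_l'^{\,3}-3\bar\xi_l^2\bar\xi_l'}.
 \]
 By \eqref{eq:bessel}, applied given $g$, the second moments of the first terms add up to at most $9\E\av{\bar g^4}\le36\eta$. By \eqref{eq:bessel}, applied given $\xi_l$ and $\xi_l'$, the second term has conditional second moment at most $C(o_l+o_l')^3$. The third term is at most $C(o_l+o_l')^2$ in absolute value. Hence $\Var\av{\bar g^3}\le C\eta$.
\end{proof}

\begin{lemma}
 \label{lemma:local}
 Let $\alpha\sim\pi$ and $R|\alpha\sim\P_\alpha$. The law of $R$ is within total variation distance $C\,\E_\pi\sqrt\eta+k^2/n$ of the uniform law on its possible values.
\end{lemma}

\begin{proof}
 If $r$ has positive entries, let $\hat\alpha$ solve $\mu(\hat\alpha)=r$, and mark quantities evaluated at $\hat\alpha$ with a hat. Let $G_r$ be the normal density with mean $\hat\alpha$ and covariance $\hat\Sigma^{-1}$. For other $r$, let $G_r$ be any positive density. We compare the law of $(R,\alpha)$ with the law under which $R$ is uniform and $\alpha|R\sim G_R$. Since $\binom{n+k}{k}k!/n^k\le e^{k^2/n}$, the density ratio is at most $e^{W+k^2/n}$, where
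 \[
  W=\log\frac{\P_\alpha(R=r)\,\tau(\alpha)}{G_r(\alpha)}\quad\text{at } r=R.
 \]
 The distance is therefore at most $\E\min(1,W_+)+k^2/n$. It suffices to show that $\E_\alpha\min(1,W_+)\le C\sqrt\eta$ for each fixed $\alpha$. We may assume that $\eta$ is smaller than a suitable absolute constant. Let $a=\av{\bar g^4}^{1/2}$. By Lemma~\ref{lemma:moments}, the event $\{\osc g\le1/2,\ a\le1\}$ has probability at least $1-C\eta$. We work on this event.

 If $\osc f\le1$, then $\nu_{ij}(\alpha+f)/\nu_{ij}(\alpha)\in[e^{-1},e]$. Hence, on moving from $\alpha$ to $\alpha+f$, the form $\sE$ and the resistances change by a factor of at most $e$, and centered fourth moments under $\nu_j$ grow by a factor of at most $C$.

 \emph{Location of $\hat\alpha$.} Since $R=\mu(\alpha)+\Sigma g$, Taylor's formula and the Cauchy--Schwarz inequality give $|f\cdot(\mu(\alpha+g)-R)|\le Ca\,\sE(f)^{1/2}$ for all $f$. On the ellipsoid $\sE(h)\le1/(64\eta)$, Lemma~\ref{lemma:tree} gives $\osc h\le1/2$. There, the convex function $F(h)=\varphi(\alpha+g+h)-R\cdot h$ satisfies
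 \[
  F(h)-F(0)\ge-Ca\,\sE(h)^{1/2}+\sE(h)/(2e).
 \]
 For small $\eta$, this is positive on the boundary of the ellipsoid. Hence $F$ has a minimizer $h$ inside it, and $\sE(h)\le Ca^2$. Thus $\hat\alpha$ exists and $\delta:=\hat\alpha-\alpha=g+h$. Moreover, $\osc\delta\le1$, $\av{\bar h^4}\le\sE(h)$ and $\av{\bar\delta^4}\le Ca^2$.

 \emph{Decomposition of $W$.} Let $\Phi(x)=\varphi(\alpha+x\delta)$. Then $\Phi'(1)=\delta\cdot R$ and $\Phi''(1)=\hat\sE(\delta)$. Tilting from $\alpha$ to $\hat\alpha$ gives $W=W_1+W_2+W_3$, with
 \begin{align*}
  W_1&=\log\big[\P_{\hat\alpha}(R=r)(2\pi)^{k/2}\hat\tau^{1/2}\big],\qquad W_2=\log\tau-\log\hat\tau,\\
  W_3&=\Phi(1)-\Phi(0)-\Phi'(1)+\tfrac12\Phi''(1)=\int_0^1\frac{x^2}2\,\Phi'''(x)\,dx.
 \end{align*}
 Lemma~\ref{lemma:point} at $\hat\alpha$, with the tree of Lemma~\ref{lemma:tree} at $\alpha$, gives $W_1\le C\eta$.

 For $W_2$, regard $uv$ as a bundle of parallel edges with conductances $n_j\nu_{uj}\nu_{vj}$. By the spanning tree formula, $\log\tau$ is convex in their logarithms. These logarithms change by $\bar\delta_{uj}+\bar\delta_{vj}-2L_j$, where $L_j=\log\sum_i\nu_{ij}e^{\bar\delta_{ij}}\le\sum_i\nu_{ij}\bar\delta_{ij}^2$. Using \eqref{eq:ell} and then Cauchy--Schwarz,
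 \begin{align*}
  W_2&\le-\sum_jn_j\sum_{u<v}\nu_{uj}\nu_{vj}\rho_{uv}(\bar\delta_{uj}+\bar\delta_{vj}-2L_j)\\
  &=-\av{\ell\bar\delta}+2\sum_jn_j\ell_{\cdot j}L_j\le|\av{\ell\bar g}|+Ca\sqrt\eta .
 \end{align*}

 For $W_3$, we have $\Phi'''(0)=\av{\bar\delta^3}$ and $|\Phi''''|\le C\av{\bar\delta^4}$ on $[0,1]$. Also, $|\av{\bar\delta^3}-\av{\bar g^3}|\le C\av{(\bar g^2+\bar h^2)|\bar h|}\le Ca^2$. Hence $W_3\le|\av{\bar g^3}|+Ca^2$.

 Altogether, $W\le C(\eta+a^2)+|\av{\ell\bar g}|+|\av{\bar g^3}|$. By Lemma~\ref{lemma:moments}, the right side has mean at most $C\sqrt\eta$.
\end{proof}

\begin{lemma}
 \label{lemma:convex}
 Let the weights be positive real numbers, and fix a cell $(i,j)$. Increase $y=n_j$ and $\mu_i$ together at unit rate, keeping $K$, the other weights and the other coordinates of $\mu$ fixed. Then $d\nu_{ij}/dy=\nu_{ij}\ell_{ij}$, and $y^2\nu_{ij}\ell_{ij}$ is nondecreasing.
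\end{lemma}

\begin{proof}
 Dots denote derivatives in $y$. From $e_i=\dot\mu=\nu_j+\Sigma\dot\alpha$, obtain $\dot\nu_{ij}/\nu_{ij}=(e_i-\nu_j)\cdot\dot\alpha=\ell_{ij}$.

 Next, consider the bipartite network on rows and columns whose conductances are the fitted counts $\omega_{uv}=n_v\nu_{uv}=K_{uv}e^{\alpha_u-\beta_v}$. Then $\dot\omega_{uv}=\omega_{uv}V_{uv}$, with $V_{uv}=\dot\alpha_u-\dot\beta_v$. The row and column sums of $\dot\omega$ vanish, except that they equal $1$ in row $i$ and in column $j$. Hence $V$ is the voltage of the unit current from row $i$ to column $j$. Let $\varrho=V_{ij}=\sum\omega V^2$ be the corresponding effective resistance. By the maximum principle, $|V_{uv}|\le\varrho$. Differentiating the inverse of the Laplacian gives
 \[
  \dot\varrho=-\sum\dot\omega V^2=-\sum\omega V^3\ge-\varrho^2 .
 \]
 Therefore $\ddot\omega_{ij}=\omega_{ij}(\varrho^2+\dot\varrho)\ge0$. Since $\omega_{ij}=y\nu_{ij}$, the derivative of $y^2\dot\nu_{ij}$ is $y\ddot\omega_{ij}\ge0$.
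\end{proof}

\begin{lemma}
 \label{lemma:tail}
 For every $K$ and all column sums, $\E_\pi\sqrt\eta\le C\sqrt\lambda$.
\end{lemma}

\begin{proof}
 We first show that, for all $x>0$,
 \begin{align}
  \label{eq:weak}
  \E_\pi\av{\ell\,\I(\ell>x)}\le A/x,\qquad A:=32e\,IJ/n.
 \end{align}
 Deleting empty columns, or dividing the weight of a column among identical copies of it, changes neither $\pi$ nor $\av{\ell\,\I(\ell>x)}$. We may thus assume that there are at most $J+k\le2J$ columns, with real weights $0<n_j\le n/k$.

 Fix $(i,j)$, and let a superscript $y$ indicate that $n_j$ is replaced by $y\in[n_j,2n_j]$. At a fixed $\alpha$, $\Sigma\preceq\Sigma^y\preceq2\Sigma$. So $\tau^y\ge\tau$ and $\ell^y_{ij}\ge\ell_{ij}/2$, which gives
 \begin{align}
  \label{eq:average}
  n_j\int\nu_{ij}\ell_{ij}\,\I(\ell_{ij}>x)\,\tau\,d\alpha
  \le2\int_{n_j}^{2n_j}\!\!\int\nu_{ij}\ell^y_{ij}\,\I(\ell^y_{ij}>x/2)\,\tau^y\,d\alpha\,dy .
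 \end{align}
 Change variables to $(y,\mu)$, so that $\tau^yd\alpha=d\mu$. The domain is a union of parallel segments of the kind in Lemma~\ref{lemma:convex}, each ending at $y=2n_j$. Fix a segment, and let $b$ be the value of $\nu_{ij}\ell^y_{ij}$ at that end. By Lemma~\ref{lemma:convex}, $\nu_{ij}\ell^y_{ij}\le4b$ on the whole segment. Thus $\ell^y_{ij}>x/2$ implies $\nu_{ij}<8b/x$. Since $\nu_{ij}\ell^y_{ij}\,dy=d\nu_{ij}$, the integral along the segment is at most $8b/x$. Hence the right side of \eqref{eq:average} is at most $(16/x)\int\nu_{ij}\ell_{ij}^y\tau^yd\alpha$, evaluated at $y=2n_j$.

 Now $\sum_i\nu_{ij}\ell^y_{ij}=\partial_y\log\tau^y$ at fixed $\alpha$, and $\tau^y$ is a polynomial in $y$ with nonnegative coefficients. By \eqref{eq:volume}, at $y=2n_j$,
 \[
  \sum_i\int\nu_{ij}\ell^y_{ij}\tau^yd\alpha=\partial_y\frac{(n-n_j+y)^k}{k!}=\frac{k(n+n_j)^{k-1}}{k!}\le\frac{ek}{n}\cdot\frac{n^k}{k!}.
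 \]
 Each column thus contributes at most $16ek/(nx)$, which proves \eqref{eq:weak}.

 By \eqref{eq:weak} and $\av{\ell}\le I$, for $x\ge A/I$,
 \[
  \E_\pi\eta_x=\int_0^x\E_\pi\av{\ell\,\I(\ell>y)}\,dy\le\int_0^x\min(I,A/y)\,dy=A\big(1+\log(Ix/A)\big).
 \]
 By Lemma~\ref{lemma:tree}, $16\eta\ge x$ implies $16\eta_x\ge x$. Take $x=zA\log I$ with $z\ge1$. Markov's inequality gives $\pi(16\eta\ge zA\log I)\le C(1+\log z)/z$. Integrating this tail gives $\E_\pi\sqrt\eta\le C\sqrt{A\log I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
 We may assume $\lambda\le1$. Fix $\psi$ and write $\theta_{ij}=q_j\nu_{ij}(\alpha)$. Let $\tau_q$ be $\tau$ computed with weights $q_j$. Since $p$ is uniform given $q$, the density of $\alpha$ given $q$ is $k!\,\tau_q(\alpha)$.

 The vector $N$ is uniform. Given $N=(n_j)$, we have $q\sim\text{Dirichlet}(n_1+1,\ldots,n_J+1)$, $\alpha$ has density $k!\,\E[\tau_q(\alpha)|N]$, and $R|\alpha\sim\P_\alpha$. By the spanning tree formula, $\tau_q$ is a homogeneous polynomial of degree $k$ in $q$ with nonnegative coefficients. Each monomial of degree $k$ satisfies $\E[\prod_jq_j^{b_j}|N]\ge\prod_jn_j^{b_j}/(n+J+k)^k$. Therefore
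 \[
  k!\,\E[\tau_q(\alpha)|N]\ge\Big(\frac n{n+J+k}\Big)^k\pi(\alpha)\ge\Big(1-\frac{2IJ}n\Big)\pi(\alpha).
 \]
 By Lemmas~\ref{lemma:local} and~\ref{lemma:tail}, the law of $R$ given $N$ is within $2IJ/n+k^2/n+C\sqrt\lambda\le C\sqrt\lambda$ of the uniform law. Averaging over $N$ bounds $\|m_\psi-U\|$, and Lemma~\ref{lemma:reduce} then bounds $\Delta(I,J,n)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}.2}

The notation of the previous subsection is no longer in force. Given $X$, let $\psi'$ be a new draw from $\Pi_c(\cdot|X)$. Then
\begin{align}
 \label{eq:replica}
 \Delta(\Pi)=\|\text{law}(\psi,X)-\text{law}(\psi',X)\|.
\end{align}

\begin{lemma}
 \label{lemma:monotone}
 $\Delta(I,J,n)$ is nondecreasing in $I$ and in $J$.
\end{lemma}

\begin{proof}
 Let $\Pi$ be a prior for $I\times J$ tables. Obtain a prior $\Pi^u$ for $(I+1)\times J$ tables by duplicating row $u$ of $K$. Merging the two copies gives an $I\times J$ table with prior $\Pi$, in which $p$ is Dirichlet with parameter $2$ in position $u$ and $1$ elsewhere.

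 Observations are divided between the two copies independently of their columns. Hence the constrained likelihoods of the full and merged tables differ by a factor free of $\psi$, and merging does not change the constrained posterior. So $\Delta(\Pi^u)$ is at least the distance \eqref{eq:replica} for the merged table. Both laws in \eqref{eq:replica} are linear in the prior of $p$, and the average over $u$ of these Dirichlet priors is uniform. By convexity, $\max_u\Delta(\Pi^u)\ge\Delta(\Pi)$. The same argument applies to columns.
\end{proof}

\begin{lemma}
 \label{lemma:tworows}
 $\Delta(2,2n+2,n)\ge1/324$.
\end{lemma}

\begin{proof}
 For an ordering of the columns, let $K_{2j}=1$ and $K_{1j}=\varepsilon^{\text{position of }j}$, and let $\varepsilon\to0$. Call $x$ sorted if no observation in row 2 has an earlier position than an observation in row 1. For sorted $x$, $f_c(x|\psi)\to1$. Also, $\theta$ converges to the table in which row 1 takes the first $p_1$ units of mass along the ordering.

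 In the limit, $X$ can be generated from independent uniform points in $(0,1)$: $J-1$ column boundaries, $n$ observations and the threshold $p_1$. The order of the first $n+J-1$ points determines $N$, and $p_1$ is equally likely to fall in each of the $n+J$ gaps. Suppose that $x$ is sorted, its last observation in row 1 has position $a$, and its first observation in row 2 has position $b$. Its limiting probability given $N$ is then $(b-a+1)/(n+J)$.

 Let $\Pi$ give equal weight to the natural ordering and to the one that swaps columns $2l-1$ and $2l$ for every $l$. Let $P_0$ and $P_1$ be the limiting laws of $X$. If $x$ is sorted for both orderings, the constrained posterior tends to the prior. Hence
 \[
  \Delta(2,J,n)\ge\tfrac14\sum_{x\text{ sorted for both}}|P_0(x)-P_1(x)|.
 \]
 For $n=1$ and $J=2$, the right side is $1/6$, and Lemma~\ref{lemma:monotone} applies.

 Let $n\ge2$ and $J=2n+2$. For each of the $n$ odd values $a\le J-3$,
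 \[
  \P(N_a>0,\ N_{a+1}=N_{a+2}=0,\ N_{a+3}>0)=\frac{n(n-1)(2n+1)2n}{(3n+1)3n(3n-1)(3n-2)}\ge\frac2{81}.
 \]
 For such an $N$, put columns $1,\ldots,a$ in row 1 and the others in row 2. This table is sorted for both orderings, and its probabilities given $N$ are $4/(n+J)$ and $2/(n+J)$. Hence $\Delta(2,J,n)\ge\frac14\cdot n\cdot\frac2{81}\cdot\frac2{3n+2}\ge\frac1{324}$.
\end{proof}

The next lemma makes Example~\ref{ex:circle} precise. The staircases in its proof are the monotone couplings of transport on a circle \citep{delon}.

\begin{lemma}
 \label{lemma:circle}
 There are absolute constants $\lambda_0$ and $I_0$ such that $\Delta(I,J,n)\ge1/1000$ whenever $I_0\le I\le J$ and $\lambda_0\le\lambda\le4\lambda_0$.
\end{lemma}

\begin{proof}
 We first choose $\lambda_0$ large, and then $I_0$. Below, $o(1)$ refers to $I\to\infty$ with $\lambda_0$ fixed, uniformly in $J$ and $n$. The constants $C$ do not depend on $\lambda_0$.

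 \emph{Step 1: the prior.} For $e=(i,j)\in\Z^2$, let $d_e=j/J-i/I$, and call $\{-1/2\le d_e<1/2\}$ the band. Each cell $(i\bmod I,\ j\bmod J)$ has exactly one representative in the band, up to shifts by $(I,J)$. We thus view tables as arrays on $\Z^2$ that vanish outside the band and are invariant under this shift. Sums over $e$ run over one period. Let
 \[
  \beta=10\log I,\qquad \kappa=\beta IJ=10n\lambda,\qquad K_e=\exp(\gamma d_e-\kappa d_e^2/2),
 \]
 and let $\gamma$ be uniform on $[-2\kappa,2\kappa]$. For given $(p,q)$, write $\theta(\gamma)$ for the cell probabilities.

 Extend $p$ and $q$ periodically, and let $P_u$ and $Q_v$ be their partial sums, with $P_0=Q_0=0$. For any table $\theta$ with margins $(p,q)$, let
 \[
  A_{uv}=\sum_{i\le u,\ j>v}\theta_{ij},\qquad B_{uv}=\sum_{i>u,\ j\le v}\theta_{ij},\qquad s=A_{00}-B_{00}.
 \]
 Changing $u$ and $v$ one unit at a time gives
 \begin{align}
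  \label{eq:flux}
  A_{uv}-B_{uv}=P_u+s-Q_v .
 \end{align}
 Using representatives with $1\le i\le I$ gives $\sum_ed_e\theta_e=s+\sum_{j=1}^Jjq_j/J-\sum_{i=1}^Iip_i/I$. Hence, for fixed $(p,q)$, $s$ ranges over an interval of length at most $1$.

 Let $s(\gamma)$ be the value of $s$ for $\theta(\gamma)$. The array $\partial_\gamma\log\theta_e$ equals $d_e$ plus row and column effects. Since the margins are constant, it is orthogonal to all such effects in $L^2(\theta)$. Therefore
 \begin{align}
  \label{eq:speed}
  s'(\gamma)=\min_{f,g}\sum_{e=(i,j)}\theta_e(d_e-f_i-g_j)^2,
 \end{align}
 with $f$ and $g$ periodic. This is positive, because $d_e=f_i+g_j$ on the band would force $g_{j+1}-g_j=1/J$ for all $j$. In particular, $\psi$ determines $\gamma$.

 \emph{Step 2: the constrained posterior is diffuse.} Let $D=\sum_ed_eX_e$. The values of $D$ for two tables with the same margins differ by an integer. As a function of $\gamma$, the constrained likelihood is proportional to the conditional probability, given $T$, of the observed value of $D$.

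 Let $L=\lambda^{5/6}$, let $D'$ be an independent copy of $D$ given $(T,\gamma)$, and let $\Lambda=\log\E[e^{L(D-D')}|T,\gamma]$. Then $\Lambda$ is the sum of the Kullback--Leibler divergences of the constrained model at $\gamma$ from those at $\gamma+L$ and $\gamma-L$. The symmetrized divergence between $\theta(\gamma_1)$ and $\theta(\gamma_2)$ is $(\gamma_1-\gamma_2)(s(\gamma_1)-s(\gamma_2))$. By the chain rule,
 \[
  \E[\Lambda|p,q,\gamma]\le n\sum_\pm\KL(\theta(\gamma),\theta(\gamma\pm L))\le nL\,[s(\gamma+L)-s(\gamma-L)].
 \]
 Averaging over $\gamma$ gives $\E\Lambda\le nL\cdot2L/(4\kappa)=L^2/(20\lambda)$. Hence $\P(\Lambda>L/4)\le\lambda^{-1/6}$.

 If $\Lambda\le L/4$, then, because $D-D'$ is an integer,
 \[
  \E[e^{L|D-D'|/2}\,\I(D'\ne D)|T,\gamma]\le e^{-L/2}\cdot2e^{\Lambda}\le2e^{-L/4}.
 \]
 So, outside an event of probability $\lambda^{-1/6}+4e^{-L/4}$, the same expectation given also $D$ is at most $1/2$. In that case $\P(D'=D|D,T,\gamma)\ge1/2$ and, for all $|x|\le L/2$, the conditional probability of the observed $D$ under $\gamma+x$ is
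 \[
  \frac{\P(D'=D|D,T,\gamma)}{\E[e^{x(D'-D)}|D,T,\gamma]}\ge\frac12.
 \]
 This probability never exceeds $1$, so the constrained posterior density is at most $4/L$. Thus, if $\gamma'$ is drawn from $\Pi_c(\cdot|X)$, every estimator $\hat\gamma(X)$ satisfies
 \begin{align}
  \label{eq:diffuse}
  \P(|\gamma'-\hat\gamma|\le\lambda^{2/3})\le C\lambda^{-1/6}.
 \end{align}

 \emph{Step 3: staircases.} For $s\in\Re$, let $a_{uv}$ be the length of $[P_{u-1}+s,P_u+s]\cap[Q_{v-1},Q_v]$. We disregard the discrete set of $s$ for which some $P_u+s$ equals some $Q_v$. Define $v(u)$ by $Q_{v(u)-1}<P_u+s<Q_{v(u)}$. The staircase is the set of cells with $a_{uv}>0$, that is, $v(u-1)\le v\le v(u)$. Let $\sigma$ be the array whose row $u$ is the indicator of column $v(u)$ minus the indicator of column $v(u-1)$. Its row and column sums vanish, and $\sum_e\sigma_ed_e=1$. The cells with $\sigma_e\ne0$ are the corners; there are at most $2I$ per period. Let
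 \[
  H=\sum_{\text{corners}}1/a_e,\qquad \tilde q_v=\sum_{j\in\Z}e^{-|j-v|}q_j .
 \]
 Call $(p,q,s)$ good if:
 \begin{itemize}
  \item[(a)] $|P_u-u/I|\le1/20$ and $|Q_v-v/J|\le1/20$, for all $u,v$;
  \item[(b)] $IJ\log I\le H\le3IJ\log I$;
  \item[(c)] $a_e\ge1/(IJ\sqrt{\log I})$ at every corner;
  \item[(d)] $\sum_{u=1}^I\tilde q_{v(u)}\le I^2/J$.
 \end{itemize}
 This property has period $1$ in $s$. We claim that it has probability $1-o(1)$ when $s$ is uniform on $[0,1)$ and independent of $(p,q)$.

 Condition (a) follows from the Glivenko--Cantelli theorem. Condition (d) follows from Markov's inequality, since $\E\tilde q_{v(u)}=\sum_{v=1}^J\E q_v\tilde q_v\le C/J$.

 For (b) and (c), the points $P_u+s$ and $Q_v$ are, modulo $1$ and up to a rotation, $I+J$ independent uniform points on a circle. Their spacings can be written as $E_l/\sum E$, with standard exponential $E_l$ that are independent of one another and of the cyclic order. The corner values $a_e$ are the $M$ spacings whose ends are of different types. Here $M/2$ counts the row points that are preceded by a column point. It is a sum of $I$ indicators with mean $J/(I+J-1)$ and nonpositive covariances. By Chebyshev's inequality, $M(I+J)/(2IJ)\to1$ in probability, and so $\log M/\log I\to1$. Since $x\,\P(1/E_l>x)\to1$, the sum of $M$ of the $1/E_l$, divided by $M\log M$, tends to $1$ in probability \citep[Section VII.7]{feller}. Hence $H/(2IJ\log I)\to1$ in probability, which gives (b). Finally, with probability $1-o(1)$, $\sum E\le3J$ and all $M\le2I$ of these $E_l$ exceed $3/(I\sqrt{\log I})$. This gives (c).

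 \emph{Step 4: $\theta(\gamma)$ is close to a staircase.} Suppose that $(p,q,s(\gamma))$ is good. Let $i<i'$ and $j<j'$. If $(i,j')$ and $(i',j)$ lie in the band, then so do $(i,j)$ and $(i',j')$, and the odds ratio of these four cells is $e^{\beta(i'-i)(j'-j)}$. Hence, in all cases,
 \[
  \theta_{ij'}\theta_{i'j}\le e^{-\beta(i'-i)(j'-j)}q_jq_{j'}.
 \]
 Sum over $i\le u<i'$ and $j\le v<j'$, using $(i'-i)(j'-j)\ge(i'-i)+(j'-j)-1$. This gives $A_{uv}B_{uv}\le Ce^{-\beta}\tilde q_v^2$. By \eqref{eq:flux}, the smaller factor is $A_{uv}$ when $v\ge v(u)$, and $B_{uv}$ otherwise. By (d) and $\tilde q_{v-1}\le e\tilde q_v$,
 \[
  \Xi:=\sum_{u=1}^I(A_{u,v(u)}+B_{u,v(u)-1})\le CI^{-3}/J .
 \]
 A cell $(i,j)$ off the staircase has $j>v(i)$ or $j<v(i-1)$. So these cells have total probability at most $\Xi$. By monotonicity in $v$, $\min(A_{uv},B_{uv})\le\Xi$ for all $u,v$. That is, $0\le A_{uv}-(P_u+s-Q_v)_+\le\Xi$. Now
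 \[
  \theta_{uv}=A_{u,v-1}-A_{uv}-A_{u-1,v-1}+A_{u-1,v},
 \]
 and $a_{uv}$ is the same combination of the terms $(P_u+s-Q_v)_+$. Hence $|\theta_e-a_e|\le2\Xi$. By (c), for large $I$,
 \begin{align}
  \label{eq:corner}
  a_e/2\le\theta_e\le2a_e\quad\text{at every corner.}
 \end{align}

 \emph{Step 5: good values have prior probability bounded below.} Fix $(p,q)$ satisfying (a). For $|s|\le1/4$ and large $I$, the staircase lies in the band. Then $a$ is a table with margins $(p,q)$ and with $A_{00}-B_{00}=s$. Among tables with these margins, $\theta(\gamma)$ maximizes $\sum_e\theta_e\log(K_e/\theta_e)$, and entropies differ by at most $\log I$. Comparing with the staircase at $s=1/4$ gives $2\kappa s(2\kappa)\ge\kappa/2-\kappa/8-\log I$. So $s(2\kappa)\ge1/8$. Similarly, $s(-2\kappa)\le-1/8$.

 Suppose that $(p,q,s(\gamma))$ is good and $|s(\gamma)|\le1/8$. As edges between rows and columns, the cells of the staircase in $\Z^2$ form a tree. Hence there are $F_i$ and $G_j$ with $G_j-F_i=\sigma_e/(a_eH)$ at each of its cells $e=(i,j)$. Along a row, $\sigma$ is nonpositive at the first cell, nonnegative at the last, and zero in between. So $G$ is nondecreasing, and its increase over a period is $\sum_{\text{corners}}1/(a_eH)=1$. Then also $F_{i+I}=F_i+1$. Thus $G_j-F_i$ differs from $d_e$ by periodic row and column effects. In the band, $|j-v(i)|\le J$, and so $|G_j-F_i|\le2$. By \eqref{eq:speed}, \eqref{eq:corner} and (b),
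 \[
  s'(\gamma)\le\sum_{\text{corners}}\frac{\theta_e}{(a_eH)^2}+4\Xi\le\frac2H+4\Xi\le\frac3{IJ\log I}.
 \]
 By Step 3, the good values of $s$ in $[-1/8,1/8]$ have expected length $1/4-o(1)$. Each is attained by some $\gamma\in[-2\kappa,2\kappa]$. Changing variables,
 \begin{align}
  \label{eq:good}
  \P\big((p,q,s(\gamma))\text{ is good}\big)\ge\Big(\frac14-o(1)\Big)\frac{IJ\log I}{3\cdot4\kappa}=\frac1{480}-o(1).
 \end{align}

 \emph{Step 6: an estimator.} Let $\hat\sigma$ be the array whose row $u$ is the indicator of the last occupied cell of that row minus the indicator of the first, or zero if the row is empty. With the half-count correction of \citet{anscombe}, let
 \[
  \hat\gamma=\sum_e\hat\sigma_e\big[\log(X_e+\tfrac12)+\kappa d_e^2/2\big].
 \]
 Condition on $(p,q,\gamma)$ with $(p,q,s(\gamma))$ good, and let $\mu_e=n\theta_e$. The properties of $\sigma$ give $\gamma=\sum_e\sigma_e[\log\mu_e+\kappa d_e^2/2]$. By \eqref{eq:corner}, (b) and (c), over the corners,
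 \[
  \sum1/\mu_e\le6\lambda,\qquad\min\mu_e\ge\sqrt{\log I}/(2\lambda)\to\infty .
 \]
 We have $\hat\sigma=\sigma$ unless a cell off the staircase is occupied or a corner is empty. This has probability at most $n\Xi+\sum2/\mu_e^2=o(1)$.

 At a corner, let $Y=(X_e+\frac12-\mu_e)/\mu_e$. Then $\E(Y-Y^2/2)=1/(2n)-1/(8\mu_e^2)$, $\E Y^2\le C/\mu_e$ and $\E|Y|^3\le C\mu_e^{-3/2}$. Also, $\P(Y<-1/2)\le e^{-\mu_e/8}$ and $1+Y\ge1/(2\mu_e)$. Expanding $\log(1+Y)$ gives
 \[
  |\E\log(X_e+\tfrac12)-\log\mu_e|\le C\mu_e^{-3/2}+1/n,\qquad \Var\log(X_e+\tfrac12)\le C/\mu_e .
 \]
 The biases add up to $o(1)$, since $I/n=\lambda/(J\log I)$. Increasing functions of distinct multinomial counts have nonpositive covariance \citep{joagdev}. Treating the two signs of $\sigma$ separately, the variance of $\sum_e\sigma_e\log(X_e+\frac12)$ is therefore at most $C\lambda$. By Chebyshev's inequality and \eqref{eq:good},
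 \begin{align}
  \label{eq:precise}
  \P(|\gamma-\hat\gamma|\le\lambda^{2/3})\ge\frac1{480}-C\lambda^{-1/3}-o(1).
 \end{align}
 By \eqref{eq:replica}, \eqref{eq:diffuse} and \eqref{eq:precise}, $\Delta(\Pi)\ge1/480-C\lambda_0^{-1/6}-o(1)$. This exceeds $1/1000$ for suitable $\lambda_0$ and $I_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.2]
 Let $n_0=I_0^2\log I_0/\lambda_0$, and suppose that $\lambda\ge C$ for a large constant $C\ge\lambda_0$.

 If $I<I_0$, then $J\ge Cn/(I_0\log I_0)$. If $n<n_0$, then $J^3\ge IJ\log I\ge C$. In both cases, $J\ge2n+2$ when $C$ is large, and Lemmas~\ref{lemma:monotone} and~\ref{lemma:tworows} apply.

 Otherwise, move from $(I_0,I_0)$ to $(I,J)$ by unit steps through pairs $I'\le J'$. The quantity $I'J'\log I'/n$ starts at or below $\lambda_0$, ends at or above $\lambda_0$, and grows by a factor of at most $4$ at each step. Hence some pair satisfies the conditions of Lemma~\ref{lemma:circle}. Conclude with Lemma~\ref{lemma:monotone}.
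\end{proof}

\subsection*{Proof of Theorem~\ref{thm:two}}

\begin{proof}
 Choose $k_1,k_2>0$ with $k_1/k_2=\psi$. The probability of row 1 within column $j$ can be written as $\nu_j(z)=k_jz/(1+k_jz)$, for some $z>0$. Let $P_z(r|\mathbf n)$ be the probability that $R_1=r$ when the column sums are $\mathbf n=(n_1,n_2)$. Given $q$, the variable $p_1=q_1\nu_1(z)+q_2\nu_2(z)$ is uniform. Also, $\E[q_j|N=\mathbf n]=(n_j+1)/(n+2)$. Hence
 \[
  (n+2)\,\P(R_1=r|N=\mathbf n,\psi)=\sum_{j=1}^2(n_j+1)\int P_z(r|\mathbf n)\,d\nu_j(z).
 \]
 Consider $n+1$ independent variables, of which $b$ have distribution function $\nu_1$ and the others $\nu_2$. Let $g(b)$ be the probability that the $(r+1)$-th smallest is of the first type. The two terms in the sum are $g(n_1+1)$ and $1-g(n_1)$. Since $N$ is uniform and $U(t)=(n+1)^{-2}$, \eqref{eq:two} follows if $g$ is nondecreasing.

 We have $g(0)=0$ and $g(n+1)=1$. Let $Z_a$ be the coefficient of $y^a$ in $(k_1y+k_2)^r(y+1)^{n-r}$. Expanding the binomials shows that
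 \[
  P_z(r|\mathbf n)=\frac{n_1!\,n_2!}{r!\,(n-r)!}\cdot\frac{Z_{n_1}z^r}{(1+k_1z)^{n_1}(1+k_2z)^{n_2}}.
 \]
 Let $H_a=\int_0^\infty z^r(1+k_1z)^{-a}(1+k_2z)^{a-n-2}dz$. Since $d\nu_j=k_j(1+k_jz)^{-2}dz$, for $1\le b\le n$,
 \[
  \frac{g(b)}{1-g(b)}=\frac{k_1}{k_2}\cdot\frac{Z_{b-1}}{Z_b}\cdot\frac{H_{b+1}}{H_b}.
 \]
 The sequence $Z_a$ is log-concave by Newton's inequalities, and $H_a$ is log-convex by Cauchy--Schwarz. So both ratios are nondecreasing in $b$, which proves \eqref{eq:two}. As $\psi\to\infty$, $g(b)\to\I(b>r)$. Hence \eqref{eq:two} becomes an equality in the limit whenever $r\ne n_1$.

 Finally, let $\varepsilon=1/(n+2)$, and take $P$ and $Q$ from the proof of Lemma~\ref{lemma:reduce}. By \eqref{eq:two}, $P\ge(1-\varepsilon)Q$. Then also $P_X\Pi_c\ge(1-\varepsilon)Q$. Therefore $\Delta(\Pi)=\|P-P_X\Pi_c\|\le\varepsilon$.
\end{proof}

\end{document}
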